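# The efficiency bound for comparing areas under survival curves when survival drifts across entry cohorts

Claude

*Autonomous unpublished manuscript*

## Abstract

When individuals enter a study at different dates and are followed to a common closing date, any drift of survival with the date of entry makes censoring informative. The area under the pooled Kaplan–Meier curve can then rank two populations in the wrong order, even in a randomized trial. Averaging cohort-level curves by prevalence protects against this, at a cost in precision. We determine how much of that cost is unavoidable.

For discrete or continuous entry, we find the efficiency bound for inference that stays valid under arbitrary drift. It is a Greenwood-type integral in which a chord is replaced by a least concave majorant. It applies to all confidence limits and tests, and explicit procedures attain it. For the area, the bound equals the Kaplan–Meier variance whenever the entry rate does not increase. In a randomized trial without dropout, it is attained by a test that holds its level at every sample size. For a survival probability, none of the Kaplan–Meier gain from incompletely followed cohorts can be kept. Prevalence weighting is always within a factor of four of the bound, and four is sharp.

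## 1. Introduction

Most survival data are collected through a fixed window of calendar time. A patient diagnosed ten years ago can tell us about ten-year survival, while one diagnosed last year can tell us only about the first year. The second patient may also have received better care. The length of follow-up then carries information about the lifetime.

The product-limit estimator of Kaplan and Meier [1] combines all entry cohorts efficiently when they share one survival curve. It completes the histories of recent entrants with those of earlier entrants. When the cohorts differ, this can do more than blur the meaning of the estimate. In Section 3 we give a trial with steady entry in which treatment only postpones deaths, yet has the smaller Kaplan–Meier area in the limit.

Several lines of work bear on this problem. Oakes [2] noted that postponing a death can lower the product-limit estimate. Hansen et al. [3] connected calendar trends to dependent administrative censoring and proposed averaging estimates stratified by entry date. Gasparollo and Stensrud [4] studied the causal questions and positivity failures raised by staggered entry. Sign reversals caused by negative weights are also familiar in panel regression [5].

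Our starting point is the work of Heuser, Huynh and Chang [6], who needed to compare the survival of disability applicants under non-stationarity and progressive censoring. Building on Pepe and Fleming [7], they studied the area between prevalence-weighted averages of cohort-level Kaplan–Meier curves. Their statistic uses a fixed number of cohorts and stops at the shortest follow-up time. They left continuously indexed cohorts for future work.

These methods give up precision in order to be safe under drift. To our knowledge, it was not known how much must be given up, or which safe procedure is best. We answer both questions, with no smoothness assumption in the entry date. The optimal procedure is generally neither pooling nor prevalence weighting. At each age it uses a data-determined group of the *most recent* cohorts that have reached that age.

We borrow several tools. The facts about concave majorants are classical [8], and their relation to Hardy's inequality appears in the duality theory of monotone functions [9]. Our filling rule is related to Fujishige's lexicographically optimal base [10]. The passage from a monotone statistic to a randomization test of a one-sided null follows Caughey et al. [11].

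## 2. Statistical method

Fix a horizon $\tau$ and a finite measure $w$ on $(0,\tau]$, and write $\psi(S)=\int S\,dw$. Lebesgue measure gives the *area*, or restricted mean lifetime. A unit mass at $\tau$ gives the survival probability. *Age* means time since entry.

We sample $n$ independent individuals. Each has a potential follow-up $c\in[0,\tau]$, the time from entry to the closing date, capped at $\tau$. Its law is $Q$, and $G(t)=Q[t,\tau]$. Given $c$, the lifetime $T$ has survival function $S_c$. A dropout time, independent of $(c,T)$, is at least $t$ with probability $D(t)$. We observe $c$, the smallest of the three times, and whether it is a death. The laws $Q$ and $D$ are fixed, with $G(\tau)D(\tau)>0$.

The family $(S_c)$ is the *survival surface*. It is *stationary* if $S_c=S$ for all $c$. Fix $\varepsilon>0$ and $t_0$ with $w[t_0,\tau]>0$. Let $\mathcal S$ be the class of measurable surfaces in which every $S_c$ is continuous and

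$$S_c(0)=1,\qquad S_c(t_0)<1-\varepsilon,\qquad S_c(\tau)>\varepsilon .$$

**The bound.** For a stationary $S$, put

$$\phi(s)=\int_{[s,\tau]}S\,dw,\qquad dA=\frac{-dS}{S^2D},\qquad V_{\rm KM}=\int_0^\tau\frac{\phi(s)^2}{G(s)}\,dA(s).$$

This is the usual asymptotic variance of the pooled Kaplan–Meier estimate of $\psi(S)$ [12]. For each $s$, define

$$m_s(x)=\int_{[s,\tau]}1\{G(t)\le x\}\,S(t)\,w(dt),\qquad 0\le x\le1. \tag{2.1}$$

Let $M_s$ be the least concave majorant of $m_s$, and let $r(x,s)$ be its left derivative at $x$. Our bound is

$$V_*=V_*(S,Q)=\int_0^\tau\int_0^1 r(x,s)^2\,dx\,dA(s). \tag{2.2}$$

Replacing the majorant on $[0,G(s)]$ by its chord would give $V_{\rm KM}$.

**Cohorts.** Choose cut points $\tau_1<\dots<\tau_d=\tau$, which may depend on $n$, with $G(\tau_1)=1$. Cohort $z$ consists of the individuals with $\tau_z\le c<\tau_{z+1}$, where $\tau_{d+1}=\infty$. Let $q_z$ be its probability, and put $G_n(t)=\sum_{z:\tau_z\ge t}q_z$. We require, for large $n$,

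$$\min_z q_z\ge n^{-1/6},\qquad \sup_{t\le\tau}|G_n(t)-G(t)|\to0 .$$

Slowly refined quantiles of $Q$ always satisfy these conditions. So do the natural cohorts when there are finitely many entry dates, and about $n^{1/7}$ equal bins when the entry density is bounded above and away from zero.

Let $S_z$ be the average of $S_c$ over cohort $z$. Censor this cohort at $\tau_z$. Denote its sample prevalence, death count, number at risk and Kaplan–Meier curve by $\hat q_z$, $N_z$, $Y_z$ and $\hat S_z$. Empty cohorts are discarded, and curves are held constant after their last observation.

The prevalence-weighted curve, continued to all ages by using the cohorts still observed, is

$$\hat\theta(t)=\frac{\sum_{z:\tau_z\ge t}\hat q_z\hat S_z(t)}{\sum_{z:\tau_z\ge t}\hat q_z}.$$

Without dropout, this is a binned form of the reduced-sample estimate of [1]. Under stationarity, $\psi(\hat\theta)$ has asymptotic variance

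$$V_{\rm PW}=\int_0^\tau\iint_{[s,\tau]^2}\frac{S(t)S(u)}{G(t\wedge u)}\,w(dt)\,w(du)\,dA(s). \tag{2.3}$$

**The optimal weights.** An *allocation* is a family of functions $\omega_z\ge0$ with $\sum_z\omega_z=1$ and $\omega_z(t)=0$ for $t>\tau_z$. Given a curve $f\ge0$ and prevalences $q$, apply (2.1) with $f$ in place of $S$ and $\sum_{z:\tau_z\ge t}q_z$ in place of $G(t)$. Put $r_z(s)=r(q_z+\dots+q_d,s)$. By Lemma 5 there is an allocation $\omega[f,q]$ satisfying

$$\int_{[s,\tau]}\omega_zf\,dw=q_zr_z(s)\qquad\text{for all }z,s. \tag{2.4}$$

With $\hat\omega=\omega[\hat\theta,\hat q]$, define

$$\hat\psi=\sum_z\int\hat\omega_z\hat S_z\,dw,\qquad
\hat\sigma^2=n\sum_z\int_0^{\tau_z}\Big(\int_{[s,\tau]}\hat\omega_z\hat S_z\,dw\Big)^2\frac{dN_z(s)}{Y_z(s)^2}. \tag{2.5}$$

**A monotone version.** For the area there is a version that is exactly monotone in the cohort curves. For a set $P$ of cohorts, write $\hat q_P=\sum_{z\in P}\hat q_z$ and $\hat S_P=\sum_{z\in P}\hat q_z\hat S_z/\hat q_P$.

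Let the age $s$ run down from $\tau$ to $0$. Each cohort has a *level* $\ell_z(s)$, initially zero, and is *eligible* once $s\le\tau_z$. The *pool* $P=P(s)$ is the set of eligible cohorts with the lowest level. Only levels in the pool move, and they rise at the common speed

$$v(P,s)=\max_{P'\supseteq P}\frac{\hat S_{P'}(s-)}{\hat q_{P'}}. \tag{2.6}$$

Here $P'$ ranges over initial segments of the eligible cohorts, ordered by $z$. Set

$$\tilde\psi=\sum_z\hat q_z\ell_z(0).$$

**One population.** A *ceiling* for a surface is a continuous survival function $S^\circ$ with $S_c\le S^\circ$ for all $c$. If survival has only improved, for example, the curve of a person entering today is a ceiling. A lower confidence limit $L_n$ is *drift-valid* if

$$\limsup_n\ \sup\ \mathbb P\{L_n>\psi(S^\circ)\}\le\alpha,$$

where the supremum is over the surfaces in $\mathcal S$ and their ceilings.

An estimator is *order-preserving* if raising the surface pointwise makes it stochastically larger. An estimator $\psi_n$ is *regular with variance $V>0$* at $S$ if $\sqrt n\{\psi_n-\psi(S_n)\}\xrightarrow{d}N(0,V)$ along all stationary $S_n\in\mathcal S$ with $\|S_n-S\|_\infty=O(n^{-1/2})$. Write $\zeta_\alpha=\Phi^{-1}(1-\alpha)$.

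**Theorem 1.** *Let $S\in\mathcal S$ be stationary.*

*(a) Along every sequence of surfaces in $\mathcal S$,*

$$\frac{\sqrt n}{\hat\sigma}\Big(\hat\psi-\sum_z\int\hat\omega_zS_z\,dw\Big)\xrightarrow{d}N(0,1).$$

*In particular, $\hat\psi-\zeta_\alpha\hat\sigma/\sqrt n$ is drift-valid.*

*(b) At $S$, the estimator $\hat\psi$ is regular with variance $V_*$, and $\hat\sigma^2\xrightarrow{p}V_*$. For the area, $\tilde\psi$ is also regular with variance $V_*$.*

*(c) At every sample size, $\tilde\psi$ is nondecreasing in each cohort curve. Without dropout it is nondecreasing in each lifetime, and so is order-preserving.*

*(d) Every drift-valid $L_n$ satisfies, for all $\delta>0$,*

$$\limsup_n\mathbb P_S\{L_n>\psi(S)-\delta/\sqrt n\}\le\Phi\big(\delta/\sqrt{V_*}-\zeta_\alpha\big),$$

*with equality for the limit in (a). Every order-preserving estimator that is regular at $S$ has variance at least $V_*$.*

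**Two populations.** Now let an individual belong to population 1 with probability $\pi(c)$, and otherwise to population 2. Assume that $\pi$ is bounded away from $0$ and $1$ and is constant on each cohort. This covers randomized trials with any entry law. It also covers finitely many entry dates with different prevalences in the two populations, as in [6]. We test

$$H_0:\quad S^{(1)}_c(t)\le S^{(2)}_c(t)\quad\text{for all }t\le c .$$

Put $\kappa=\int\pi(1-\pi)\,dQ$ and $dQ^*=\pi(1-\pi)\,dQ/\kappa$. From the cohort counts $n_z^{(i)}$, form prevalences $\hat q^*_z$ proportional to $n_z^{(1)}n_z^{(2)}/(n_z^{(1)}+n_z^{(2)})$. Use the common allocation $\hat\omega=\omega[(\hat\theta^{(1)}+\hat\theta^{(2)})/2,\hat q^*]$, and set

$$\hat\Theta=\sqrt n\sum_z\int\hat\omega_z\big(\hat S_z^{(1)}-\hat S_z^{(2)}\big)\,dw .$$

Here $\hat\sigma^2$ is the sum over both populations of the expression in (2.5), with $n$ the total sample size. For $\delta>0$, a *$\delta$-alternative at $S$* is a sequence of stationary pairs in $\mathcal S$ that converge uniformly to $S$ and satisfy $\sqrt n\{\psi(S_n^{(1)})-\psi(S_n^{(2)})\}\to\delta$.

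**Theorem 2.** *Let $S\in\mathcal S$ be stationary.*

*(a) The test that rejects when $\hat\Theta>\zeta_\alpha\hat\sigma$ has asymptotic level $\alpha$, uniformly over the pairs in $\mathcal S$ satisfying $H_0$.*

*(b) Its power against every $\delta$-alternative at $S$ tends to*

$$\Phi\Big(\delta\sqrt{\kappa/V_*(S,Q^*)}-\zeta_\alpha\Big). \tag{2.7}$$

*(c) For any test with property (a), the infimum over $\delta$-alternatives at $S$ of the upper limit of its power is at most (2.7).*

*(d) Consider the area in a trial with known constant $\pi$ and no dropout. Compute $\tilde\psi$ separately in each arm, and obtain an upper-tail $P$-value for $\tilde\psi^{(1)}-\tilde\psi^{(2)}$ by redrawing the treatment labels. This test has level at most $\alpha$ for every $n$ and every pair of surfaces satisfying $H_0$, whether or not they lie in $\mathcal S$. Its power against every $\delta$-alternative at $S$ also tends to (2.7).*

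The last theorem says what protection against drift costs.

**Theorem 3.** *For every stationary $S\in\mathcal S$,*

$$V_{\rm KM}\le V_*\le V_{\rm PW}\le4V_* .$$

*(a) If $S$ is strictly decreasing, then $V_*=V_{\rm KM}$ if and only if $\phi/G$ is nonincreasing on $(0,\tau]$.*

*(b) For the area, $V_*=V_{\rm KM}$ for every $S$ if the entry density is nonincreasing from the opening date to the closing date.*

*(c) For the survival probability at $\tau$, $V_*=S(\tau)^2A(\tau)/G(\tau)$. This is the variance obtained by discarding everyone with $c<\tau$.*

*(d) For the area, over all designs and survival curves, the constant $4$ is sharp and $V_*/V_{\rm KM}$ is unbounded.*

The proofs are in Appendix A.

## 3. Numerical investigation

The values in this section are exact large-sample calculations.

### 3.1 A reversal under steady entry

Let entry be uniform over the four years before the closing date, and let $\tau=3$. Nobody who enters in the last year dies. Among earlier entrants:

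- under control, 90% die immediately and the rest survive;
- under treatment, 80% die immediately, 10% die at age one, and the rest survive.

Thus survival improves with the entry date, and treatment only postpones deaths.

The pooled control curve converges to the constant $0.325$, with area $0.975$. The pooled treatment curve converges to $0.4$ before age one. At that age only earlier entrants are at risk, and half of them die, so the curve drops to $0.2$. Its area is $0.800$.

The pooled comparison therefore declares the treatment harmful with probability tending to one. The reversal persists if the deaths are spread over short intervals and a small common hazard is added. By Theorems 2 and 3(b), this error can be ruled out in this design with no asymptotic loss of power under stationarity.

### 3.2 The effect of the entry rate

Take $G(t)=(1-t)^\nu$ with $0<\nu<2$. The entry rate is then proportional to the time since opening, raised to the power $\nu-1$. Take the area, no dropout, and exponential lifetimes. Let the death rate tend to zero, and then let $\tau\uparrow1$.

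After the variances are divided by the death rate, these limits replace $S$ by $1$ and $dA$ by $ds$. For $V_*$ this follows from (A.2) below and monotone convergence. The integrands of $V_{\rm KM}$ and $V_{\rm PW}$ become $(1-s)^{2-\nu}$ and $2(1-s)^{2-\nu}/(2-\nu)$, and

$$m_s(x)=\min(x^{1/\nu},1-s).$$

For $\nu\le1$ the majorant is the chord. For $\nu\ge1$ the function $m_s$ is already concave, and $\int r^2dx=(1-s)^{2-\nu}/\{\nu(2-\nu)\}$.

| Entry rate | $\nu$ | $V_*/V_{\rm KM}$ | $V_{\rm PW}/V_{\rm KM}$ | $V_{\rm PW}/V_*$ |
|---|---|---|---|---|
| falling | $1/2$ | $1$ | $4/3$ | $4/3$ |
| steady | $1$ | $1$ | $2$ | $2$ |
| rising | $3/2$ | $4/3$ | $4$ | $3$ |
| rising | $1<\nu<2$ | $\frac1{\nu(2-\nu)}$ | $\frac2{2-\nu}$ | $2\nu$ |

Under steady entry, prevalence weighting needs twice the sample size of the optimal procedure. Letting $\nu\uparrow2$ proves Theorem 3(d).

## 4. Discussion and Conclusion

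The area and the survival probability behave very differently under drift. Suppose there is no dropout. To first order, the pooled estimate gives the curve of a fully followed cohort the signed weight $-d(\phi/G)/S$ per unit prevalence. This weight is negative wherever $\phi/G$ increases. For a survival probability, that happens at every age at which follow-up ends for some cohort before $\tau$. For the area under steady entry, it never happens. The reversal in Section 3.1 is then a nonlinear effect, which can be removed at no first-order cost.

The lower bounds do not depend on erratic surfaces. The surface used for Theorem 1(d) is within $O(n^{-1/2})$ of stationarity and improves monotonically with the entry date. Knowing that care has only improved therefore does not lower the bound. Neither does knowing $Q$ and $D$, or testing for a trend before pooling.

The results have limits. Optimality is measured at stationary surfaces, while validity holds throughout $\mathcal S$. Under unrestricted drift, the population-average curve beyond the shortest follow-up is not identified, so Theorem 1(a) concerns a convex combination of cohort curves over their observed ages. Formula (2.2) uses a common dropout law, and we have not determined the bound when dropout varies between cohorts. Apart from Theorem 1(c) and the level in Theorem 2(d), the guarantees are asymptotic.

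## Appendix A. Proof of the main theorems

*Overview.* Section A.1 gives a dual formula for the bound and proves Theorem 3. Section A.2 constructs the allocations and proves monotonicity. Section A.3 proves a central limit theorem for data-dependent allocations, which yields validity and attainment. Section A.4 turns the dual solution into a least favorable drift.

### A.1 Preliminaries and Notation

Constants $C$ do not depend on $n$, the cohort, or the surface in $\mathcal S$. Let $\|g\|_v$ be the supremum norm of $g$ plus its total variation. For a finite signed measure $\chi$ on $[0,\tau]$,

$$\Big|\int g\,d\chi\Big|\le\|g\|_v\,\sup_s|\chi[s,\tau]|. \tag{A.1}$$

To see this, write $g-g(0)$ as a difference of nondecreasing functions and integrate over their level sets.

In the next lemma, any measurable $f$ with $0\le f\le1$ may replace $S$ in (2.1). Let $\mu_s$ be the measure with distribution function $m_s$. It is carried by $[G(\tau),G(s)]$. Put $\mathcal E(s)=\int_0^1r(x,s)^2dx$.

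**Lemma 4.**

*(i) The function $r$ is nonincreasing in each argument and vanishes for $x>G(s)$. Also $0\le r\le w(0,\tau]/G(\tau)$ and $\int_0^1r(x,s)\,dx=\int_{[s,\tau]}f\,dw$.*

*(ii) For nonincreasing $g\ge0$, we have $\int g\,d\mu_s\le\int_0^1g(x)r(x,s)\,dx$, with equality for $g=r(\cdot,s)$. Hence*

$$\mathcal E(s)^{1/2}=\sup\Big\{\int_{[s,\tau]}g(G(t))f(t)\,w(dt):\ g\ge0\text{ nonincreasing},\ \int_0^1g^2\le1\Big\}. \tag{A.2}$$

*(iii) Let $Q_n$ be the law with tail function $G_n$. If stationary $S_n\to S$ uniformly within $\mathcal S$, then $V_*(S_n,Q_n)\to V_*(S,Q)$.*

*Proof.* For $y>0$, let $x_y$ be the largest maximizer of $m_s(x)-yx$ on $[0,1]$. It exists because $m_s$ is upper semicontinuous. The supporting line of slope $y$ last touches both $m_s$ and $M_s$ at this point, so

$$\{x:r(x,s)\ge y\}=(0,x_y],\qquad M_s(x_y)=m_s(x_y). \tag{A.3}$$

Decreasing $s$ adds a nondecreasing function to $m_s$, which cannot decrease $x_y$. Thus $r$ is nonincreasing in $s$. The rest of (i) follows from concavity, from $m_s=m_s(1)$ on $[G(s),1]$, and from $M_s(x)\le m_s(1)\min\{1,x/G(\tau)\}$.

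Each level set of $g$ is an interval from $0$ to some $x$. Its $\mu_s$-measure is at most $M_s(x)=\int_0^xr$. By (A.3), equality holds for the level sets of $r$. Integrating over levels proves the first part of (ii), and the Cauchy–Schwarz inequality gives (A.2).

For (iii), fix $\lambda<1$. Eventually $\lambda S\le S_n\le S/\lambda$ and $\lambda G\le G_n\le G$. Therefore $g(G)\le g(G_n)\le g(\lambda G)$, while $\int_0^1g(\lambda x)^2dx\le\lambda^{-1}\int_0^1g^2$. By (A.2),

$$\lambda^2\mathcal E\le\mathcal E_n\le\lambda^{-3}\mathcal E .$$

By (A.1), $A_n=\int D^{-1}d(1/S_n)$ converges uniformly to $A$. Since $\mathcal E$ is bounded and monotone, (A.1) also gives $\int\mathcal E\,dA_n\to\int\mathcal E\,dA$. Let $\lambda\uparrow1$. ∎

*Proof of Theorem 3.* Fix $s$. By Lemma 4(i) and Cauchy–Schwarz, $\mathcal E(s)\ge\phi(s)^2/G(s)$, so $V_*\ge V_{\rm KM}$. Equality at $s$ holds exactly when the chord majorizes $m_s$. Now

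$$m_s(x)=\sup\{\phi(u):u\ge s,\ G(u)\le x\},$$

with an empty supremum equal to zero. So equality means that $\phi(u)/G(u)\le\phi(s)/G(s)$ for all $u\ge s$.

If $\phi/G$ is nonincreasing, it follows that $V_*=V_{\rm KM}$. Conversely, if the variances agree and $S$ is strictly decreasing, the condition holds for a dense set of $s$. Left-continuity extends it to all $s>0$. This proves (a).

In (b), the uncapped follow-up has a nondecreasing density $g$ on an interval $[0,W]$ with $W>\tau$. Then $G(t)\ge g(t)(\tau-t)$ and $\phi(t)\le S(t)(\tau-t)$. Hence $(\phi/G)'=(\phi g-SG)/G^2\le0$ almost everywhere.

In (c), $\mu_s$ is a mass $S(\tau)$ at $G(\tau)$, so $\mathcal E(s)=S(\tau)^2/G(\tau)$. Part (d) was proved in Section 3.2.

It remains to compare $V_*$ with $V_{\rm PW}$. Put

$$\bar r(x)=\int_{[x,1]}\frac{\mu_s(dy)}y,\qquad \mathcal Hg(y)=\frac1y\int_0^yg .$$

By Fubini's theorem, $\int g\bar r\,dx=\int\mathcal Hg\,d\mu_s$, and $\|\bar r\|_2^2$ is the inner double integral in (2.3). Since $\mathcal Hr\ge r$, Lemma 4(ii) gives

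$$\|r\|_2^2=\int r\,d\mu_s\le\int\mathcal Hr\,d\mu_s\le\|r\|_2\|\bar r\|_2 .$$

Since $\mathcal H\bar r$ is nonincreasing, Lemma 4(ii) and Hardy's inequality $\|\mathcal Hg\|_2\le2\|g\|_2$ give

$$\|\bar r\|_2^2=\int\mathcal H\bar r\,d\mu_s\le\int(\mathcal H\bar r)\,r\,dx\le2\|\bar r\|_2\|r\|_2 .$$

Thus $\mathcal E(s)\le\|\bar r\|_2^2\le4\mathcal E(s)$. Integrate against $dA$. ∎

### A.2 Allocation framework

**Lemma 5.** *Let $0\le f\le1$, and let $q$ be positive prevalences.*

*(i) An allocation satisfying (2.4) exists. If $f\ge\varepsilon$, it is unique $w$-almost everywhere, and $\int\omega_z\,dw\le q_z\,w(0,\tau]/(\varepsilon q_d)$.*

*(ii) Suppose also that $0\le f'\le1$, $\|f'-f\|_\infty\le\eta$, and $\max_z|q'_z/q_z-1|\le\eta\le1/2$. Then $\omega=\omega[f,q]$ and $\omega'=\omega[f',q']$ satisfy*

$$\max_z\sup_s\Big|\int_{[s,\tau]}(\omega'_z-\omega_z)\,dw\Big|\le C\eta\,\|1/f\|_v .$$

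*Proof.* Put $x_z=q_z+\dots+q_d$ and $x_{d+1}=0$. The majorant is linear between these points, so

$$q_zr_z(s)=M_s(x_z)-M_s(x_{z+1}).$$

By Lemma 4(i), these functions of $s$ are nonincreasing, vanish for $s>\tau_z$, and sum to $\int_{[s,\tau]}f\,dw$. The decrements of each are bounded by those of the sum. Each is therefore the tail function of a measure dominated by $f\,dw$. Take the $\omega_z$ to be the densities of these measures, giving all weight to cohort $d$ where $f=0$. The bound on $r$ completes (i).

For (ii), set $\tau_0=-\infty$. The value

$$m_s(x_j)=\int_{[s,\tau]\cap(\tau_{j-1},\tau]}f\,dw$$

does not involve $q$, and it changes by at most $C\eta$. The value $M_s(x_z)$ is the maximum, over $j\le z\le l$ with $j<l$, of

$$\lambda\,m_s(x_j)+(1-\lambda)\,m_s(x_l),\qquad \lambda=\frac{q_z+\dots+q_{l-1}}{q_j+\dots+q_{l-1}} .$$

Each $\lambda$ changes by at most $4\eta$. Hence $|q'_zr'_z-q_zr_z|\le C\eta$. By (2.4), $|\int_{[s,\tau]}(\omega'_z-\omega_z)f\,dw|\le C\eta$ for all $s$. Apply (A.1) with $g=1_{[s,\tau]}/f$. ∎

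**Lemma 6.** *Consider the filling rule (2.6).*

*(i) Raising the input curves pointwise cannot lower any level.*

*(ii) Suppose that all cohorts are nonempty, and that at each age the eligible curves are positive and within a factor of two of each other. Put $f(s)=\hat S_{P(s)}(s)$ and $\tilde\omega=\omega[f,\hat q]$. Then $\tilde\psi=\sum_z\int\tilde\omega_z\hat S_z\,dt$.*

*Proof.* Eligible cohorts that have equal levels keep equal levels, and a newly eligible cohort starts at zero. Thus $\ell_1\le\dots\le\ell_d$, and the pool is an initial segment of the eligible cohorts. Between cut points the pool can only grow. The inputs are step functions, so the levels are well defined, continuous and piecewise linear, with finitely many pieces.

For (i), mark the system with larger inputs by a prime. Suppose that $\ell\le\ell'$ at age $s$, and that $\ell_z=\ell'_z$ for some $z$. If $z\notin P$, its unprimed speed is zero.

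If $z\in P$, it is lowest in both systems. Every $j$ in the primed pool then satisfies $\ell_j\le\ell'_j=\ell_z$, so the primed pool is contained in $P$. The speed (2.6) cannot decrease when the pool shrinks or the inputs increase.

In both cases the primed speed of $z$ is at least its unprimed speed. By piecewise linearity, $\ell\le\ell'$ persists on an interval of ages below $s$. By continuity, it holds down to age zero.

For (ii), let $P\subseteq P'$ and $p=\hat q_P/\hat q_{P'}$. Then $\hat S_{P'}\le(2-p)\hat S_P$, so

$$\frac{\hat S_{P'}}{\hat q_{P'}}\le p(2-p)\frac{\hat S_P}{\hat q_P}\le\frac{\hat S_P}{\hat q_P}.$$

The maximum in (2.6) is therefore attained at $P$. With $\tilde\omega_z=\hat q_z1\{z\in P\}/\hat q_P$, we obtain

$$\hat q_z\ell_z(s)=\int_s^\tau\tilde\omega_zf\,dt,\qquad \tilde\psi=\sum_z\int\tilde\omega_z\hat S_z\,dt .$$

It remains to show that $\ell_z=r_z$. Consider the piecewise linear function with value $\sum_{j\ge z}\hat q_j\ell_j(s)$ at $x_z=\sum_{j\ge z}\hat q_j$. It is concave because the levels are ordered. It majorizes $m_s$ because only cohorts $j\ge z$ are eligible at ages above $\tau_{z-1}$. It agrees with $m_s$ at $0$ and $1$.

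It also agrees with $m_s$ at every corner $x_z$. Indeed, a corner means that $\ell_{z-1}(s)<\ell_z(s)$. If some $j\ge z$ had been in the pool at an age in $[s,\tau_{z-1}]$, these two levels would have been equal then and would have remained equal. The function is therefore the least concave majorant. ∎

Lemma 6(i) proves the first assertion of Theorem 1(c). Without dropout, the cohort curves are empirical survival functions, which are nondecreasing in each lifetime. Coupling lifetimes through common quantiles gives order preservation.

### A.3 Convergence Theorems

Consider any sequence of surfaces in $\mathcal S$, and one population at a time. Let $p_z$ be the probability of belonging to that population and to cohort $z$, so that $q_z/C\le p_z\le q_z$. Let $n_z$ be the corresponding count. Write

$$\Lambda_z=-\log S_z,\qquad dA_z=\frac{d\Lambda_z}{S_zD},\qquad U_z=\hat S_z-S_z,\qquad \eta_n=n^{-5/12}\sqrt{\log n}.$$

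**Lemma 7.**

*(i) Both $\max_z|n_z/(np_z)-1|$ and $\max_z\sup_{t\le\tau_z}|U_z(t)|$ are $O_P(\eta_n)$.*

*(ii) Let $\omega$ be a deterministic allocation with $\int\omega_z\,dw\le Cq_z$. Let $\hat\omega$ be any data-dependent allocation with*

$$\max_z\sup_s\Big|\int_{[s,\tau]}(\hat\omega_z-\omega_z)\,dw\Big|=O_P(\eta_n).$$

*Then*

$$\sqrt n\sum_z\int\hat\omega_zU_z\,dw=\sqrt n\sum_z\int\omega_zU_z\,dw+o_P(1). \tag{A.4}$$

*Put $\rho_z(s)=\int_{[s,\tau]}\omega_zS_z\,dw$ and $\sigma_n^2=\sum_zp_z^{-1}\int\rho_z^2\,dA_z$. Then $\sigma_n$ is bounded away from zero and infinity, (A.4) divided by $\sigma_n$ converges to $N(0,1)$, and $\hat\sigma^2-\sigma_n^2\xrightarrow{p}0$. For a difference of two populations, the same holds with the variances added.*

*Proof.* We have $np_z\ge n^{5/6}/C$ and $d\le n^{1/6}$. The Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, with a union bound, show that with probability tending to one,

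$$\max_z\sup_{t\le\tau_z}\Big|\frac{Y_z(t)}{np_z}-S_z(t)D(t)\Big|\le C\eta_n . \tag{A.5}$$

Taking $t=0$ controls $n_z$.

Given all cohort and population labels, the lifetimes in cohort $z$ are independent with survival function $S_z$. Stop cohort $z$ when $Y_z$ falls below $\varepsilon D(\tau)np_z/2$. For large $n$, this changes nothing on $[0,\tau_z]$ on the event (A.5). The product-limit identity [12] states that

$$B_z(t):=\frac{\hat S_z(t)}{S_z(t)}-1=-\int_0^t\frac{\hat S_z(s-)}{S_z(s)}\,\frac{dN_z-Y_z\,d\Lambda_z}{Y_z}.$$

The stopped $B_z$ are orthogonal martingales. Their jumps are at most $C/(nq_z)$, and

$$d\langle B_z\rangle=\frac{\hat S_z(s-)^2}{S_z(s)^2}\,\frac{d\Lambda_z}{Y_z}\le\frac{C}{nq_z}\,(-dS_z).$$

We use the martingale Bernstein inequality [13]. A martingale starting at zero, with jumps at most $b$ and predictable variation at most $v$, has probability at most $2\exp\{-x^2/(2v+2bx)\}$ of ever exceeding $x$ in absolute value. It gives $\max_z\sup_t|B_z|=O_P(\eta_n)$, which proves (i).

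Next, split each $[0,\tau_z]$ into at most $k=\lceil n^{1/4}\rceil$ intervals on which $S_z$ falls by at most $1/k$. The same inequality shows that the largest oscillation of $B_z$ on these intervals, over all $z$, is $O_P(\eta_nk^{-1/2})$. The same is then true of $U_z=S_zB_z$.

Uniformly in $z$, the function $U_z$ is thus within $O_P(\eta_nk^{-1/2})$ of a step function whose $\|\cdot\|_v$ norm is $O_P(\eta_nk^{1/2})$. Apply (A.1) to the step functions. For the approximation errors, use the fact that both allocations are nonnegative and sum to one. This gives

$$\sum_z\int(\hat\omega_z-\omega_z)U_z\,dw=O_P\big(\eta_nk^{-1/2}+d\,\eta_n^2k^{1/2}\big)=O_P(n^{-13/24}\log n),$$

which proves (A.4).

Since $\rho_z\le Cq_z$, we have $\sigma_n^2\le C$. Since $A_z(t_0)\ge\varepsilon$, Cauchy–Schwarz gives

$$\sigma_n^2\ge\varepsilon\Big(\sum_z\rho_z(t_0)\Big)^2\ge\varepsilon^3\,w[t_0,\tau]^2 .$$

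By Fubini's theorem, the main term in (A.4) is $\sqrt n\sum_z\int\rho_z\,dB_z$. This martingale has jumps at most $Cn^{-1/2}$. By (i) and (A.5), its predictable variation is $\sigma_n^2+o_P(1)$. The martingale central limit theorem [12] gives asymptotic normality. The martingales of two populations are orthogonal, so the same argument covers their difference.

Finally, by (i) and (A.1), the inner integral in (2.5) differs from $\rho_z$ by $O_P(\eta_n)=o_P(q_z)$, uniformly in $z$ and $s$. On the event (A.5), $n\sum_zq_z^2\int dN_z/Y_z^2\le C$. Hence

$$\hat\sigma^2=n\sum_z\int\frac{\rho_z^2}{Y_z^2}\,dN_z+o_P(1).$$

The compensator of this sum is $\sigma_n^2+o_P(1)$. Its stopped martingale part has variance at most $Cn^2\sum_zq_z^4/(nq_z)^3=C/n$. ∎

*Proof of Theorem 1(a,b).* Let $\theta(t)=\sum_{z:\tau_z\ge t}q_zS_z(t)/G_n(t)$. Its numerator and denominator are monotone and bounded below, because $q_d=G(\tau)$. So $\theta\ge\varepsilon$ and $\|1/\theta\|_v\le C$. By Lemma 7(i), $\|\hat\theta-\theta\|_\infty=O_P(\eta_n)$.

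Lemma 5 now verifies the hypotheses of Lemma 7(ii) for $\hat\omega$ and $\omega=\omega[\theta,q]$. This proves the limit in (a). Every ceiling satisfies $\sum_z\int\hat\omega_zS_z\,dw\le\psi(S^\circ)$. Since the sequence of surfaces was arbitrary, drift-validity follows.

For stationary $S_n\to S$, the centering in (a) is $\psi(S_n)$, and (2.4) gives $\rho_z=q_zr_z$. Therefore $\sigma_n^2=V_*(S_n,Q_n)$, which tends to $V_*$ by Lemma 4(iii).

For $\tilde\psi$, the hypotheses of Lemma 6(ii) hold with probability tending to one, and $\|f-S_n\|_\infty=O_P(\eta_n)$. Lemmas 5 and 7 then apply to $\tilde\omega$ with the same deterministic allocation $\omega[S_n,q]$. ∎

Lemma 7 also applies to $\omega_z=q_z1\{t\le\tau_z\}/G_n$ and its empirical version. Expanding $\rho_z^2$ and summing over $z$ gives (2.3) with $G_n$ in place of $G$. This confirms the formula for $V_{\rm PW}$.

*Proof of Theorem 2(a,b).* Since $\pi$ is constant on cohorts, both populations average their surfaces with the same measure within each cohort. So $H_0$ implies $S_z^{(1)}\le S_z^{(2)}$ on $[0,\tau_z]$, and

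$$\hat\Theta\le\sqrt n\sum_z\int\hat\omega_z\big(U_z^{(1)}-U_z^{(2)}\big)\,dw .$$

Let $q^*_z$ be the $Q^*$-probability of cohort $z$, and define $\theta^{(i)}$ as above with the prevalences of population $i$. Lemmas 5 and 7 apply with $\omega=\omega[(\theta^{(1)}+\theta^{(2)})/2,q^*]$. This proves (a).

Under a $\delta$-alternative, the two sides of the display differ by $\delta+o(1)$. Also $\rho_z^{(i)}=(1+o(1))\,q_z^*r_z$ uniformly, and

$$\frac1{p_z^{(1)}}+\frac1{p_z^{(2)}}=\frac1{\kappa q_z^*}.$$

As in Lemma 4(iii), the total variance tends to $V_*(S,Q^*)/\kappa$. This proves (b). ∎

*Proof of Theorem 2(d).* Let $a\in\{0,1\}^n$ record membership of arm 1, and let $a'$ be an independent redraw. Write $\tilde\Theta(a')$ for $\sqrt n(\tilde\psi^{(1)}-\tilde\psi^{(2)})$ computed from the observed times with labels $a'$. The $P$-value is

$$\mathbb P\{\tilde\Theta(a')\ge\tilde\Theta(a)\mid\text{data}\}.$$

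Under $H_0$, use common quantiles to give each individual two potential lifetimes with $T^{(1)}\wedge c\le T^{(2)}\wedge c$, independently of the labels. Let $\Theta^\dagger(a')$ be the statistic that would have been observed under assignment $a'$.

Compared with those data, the relabeled data have times at least as long in arm 1 and at most as long in arm 2. By Theorem 1(c), $\tilde\Theta(a')\ge\Theta^\dagger(a')$, with equality at $a'=a$.

The $P$-value is therefore at least the upper-tail probability of $\Theta^\dagger(a')$ at the point $\Theta^\dagger(a)$, given the follow-up times and potential lifetimes. These two statistics have the same conditional law. So that tail probability is at most $\alpha$ with probability at most $\alpha$.

Now take a $\delta$-alternative, and note that $Q^*=Q$. The proof of Theorem 1(b), applied to both arms, gives $\tilde\Theta(a)\xrightarrow{d}N(\delta,V_*/\kappa)$. Under the labels $a'$, both arms have the stationary curve $\bar S_n=\pi S_n^{(1)}+(1-\pi)S_n^{(2)}$. For individual $j$ in cohort $z$, put

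$$\xi_j=\frac1{q_z}\int\omega_z(t)\big(1\{T_j>t\}-\bar S_n(t)\big)\,dt,\qquad \omega=\omega[\bar S_n,q].$$

These variables are independent, bounded, and centered within each cohort. Their variance is $V_*(\bar S_n,Q_n)\to V_*$.

In (A.4), replace each relabeled cohort count by its expectation. Given the counts, the resulting error is centered and has variance $O_P(\eta_n^2)$. Thus

$$\tilde\Theta(a')=\frac1{\kappa\sqrt n}\sum_j(a'_j-\pi)\,\xi_j+o_P(1).$$

Since $n^{-1}\sum_j\xi_j^2\xrightarrow{p}V_*$, Lindeberg's theorem shows that the law of $\tilde\Theta(a')$ given the data converges in probability to $N(0,V_*/\kappa)$. The power therefore tends to (2.7). ∎

### A.4 The least favorable drift

Fix a stationary $S\in\mathcal S$, with cumulative hazard $\Lambda$, and fix $\lambda\in(0,1)$. Put

$$g_c(s)=r(\lambda G(c),s),\qquad H_c(t)=\int_0^tg_c\,dA,\qquad J=\int\!\!\int_0^cg_c^2\,dA\,Q(dc).$$

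The function $H_c(t)$ is bounded and nondecreasing in both $c$ and $t$.

**Lemma 8.** *We have $J\le V_*/\lambda$. There is a continuous nondecreasing $K$ with $K(0)=0$ such that $K(t)\le H_c(t)$ for all $t\le c$, and*

$$I:=\int SK\,dw\ge\lambda V_* .$$

*Proof.* Since $Q\{c:G(c)\le x\}\le x$ and $r(\cdot,s)$ is nonincreasing,

$$\int g_c(s)^2\,Q(dc)\le\int_0^1r(\lambda x,s)^2dx\le\mathcal E(s)/\lambda .$$

This gives the bound on $J$.

Define $K_\eta(t)=\eta^{-1}\int_{t-\eta}^tH_u(u)\,du$, with the integrand equal to zero for $u<0$. This function is continuous and nondecreasing, and it vanishes at zero. For $t\le c$, we have $K_\eta(t)\le H_t(t)\le H_c(t)$.

By left-continuity of $G$, we have $\lambda G(u)\le G(t)$ for $u$ just below $t$. Hence

$$\lim_{\eta\downarrow0}K_\eta(t)\ge\int_0^tr(G(t),s)\,dA(s).$$

Fubini's theorem and the equality case of Lemma 4(ii) give

$$\lim_{\eta\downarrow0}\int SK_\eta\,dw\ge\int_0^\tau\!\!\int r(x,s)\,\mu_s(dx)\,dA(s)=V_* .$$

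Take $K=K_\eta$ with $\eta$ small. ∎

**Lemma 9.** *Let $\mathbb P_n$ be the law of the sample under surfaces in $\mathcal S$. Obtain $\mathbb P'_n$ by multiplying the hazard at each observable age by $1+\gamma_n/\sqrt n$. Here $\gamma_n$ is uniformly bounded and may depend on age, follow-up and population. Let $N$ count one individual's observed death, and suppose that $J_n=\mathbb E_n\int\gamma_n^2\,dN\le J_0$. If $\limsup\mathbb P'_n(E_n)\le\alpha$, then*

$$\limsup\mathbb P_n(E_n)\le\Phi(\sqrt{J_0}-\zeta_\alpha).$$

*Proof.* Expanding the censored-data likelihood over individuals $j$ gives, under $\mathbb P_n$,

$$\log\frac{d\mathbb P'_n}{d\mathbb P_n}=\frac1{\sqrt n}\sum_{j=1}^n\int\gamma_n\,(dN_j-Y_j\,d\Lambda_j)-\frac{J_n}2+o_P(1).$$

The summands are independent, bounded and centered, with variance $J_n$. Along any subsequence on which $J_n\to J'$, the limit is $N(-J'/2,J')$. The Neyman–Pearson lemma and Le Cam's third lemma [14] then bound the limiting probability by $\Phi(\sqrt{J'}-\zeta_\alpha)$. If $J'=0$, the total variation distance tends to zero and the same bound holds. ∎

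*Proof of Theorem 1(d).* For $h>\delta/I$, put $\beta=h/\sqrt n$ and $\bar H_c=\max(H_c,K)$. Define

$$S^\circ=Se^{-\beta K},\qquad S_c=Se^{-\beta\bar H_c}.$$

For large $n$ this surface lies in $\mathcal S$, and $S^\circ$ is a ceiling for it. Moreover,

$$\psi(S^\circ)=\psi(S)-hI/\sqrt n+O(1/n)\le\psi(S)-\delta/\sqrt n .$$

So under this surface, a drift-valid $L_n$ exceeds $\psi(S)-\delta/\sqrt n$ with probability at most $\alpha+o(1)$.

At observable ages $t\le c$, we have $\bar H_c=H_c$. There the hazard is that of $S$ multiplied by $1+\beta g_c/(SD)$. Lemma 9 applies with $J_0=h^2J$. Letting $h\downarrow\delta/I$ and using Lemma 8, we obtain

$$\limsup_n\mathbb P_S\{L_n>\psi(S)-\delta/\sqrt n\}\le\Phi\big(\lambda^{-3/2}\delta/\sqrt{V_*}-\zeta_\alpha\big).$$

Now let $\lambda\uparrow1$. Equality for the limit in (a) follows from (b).

Next, let $\psi_n$ be order-preserving and regular with variance $V$. Consider the event

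$$\psi_n>\psi(S^\circ)+\zeta_\alpha\sqrt{V/n}.$$

Its probability under the stationary surface $S^\circ$ tends to $\alpha$. By order preservation, its probability under $(S_c)$ is at most $\alpha+o(1)$. Its probability under $S$ tends to $\Phi(hI/\sqrt V-\zeta_\alpha)$. Lemma 9 gives $V\ge I^2/J\ge\lambda^3V_*$. Let $\lambda\uparrow1$. ∎

*Proof of Theorem 2(c).* Apply Lemma 8 with $Q^*$ in place of $Q$, and take $h=\delta/I$ and $\beta=h/\sqrt n$. The stationary pair $(S,\,Se^{-\beta K})$ is a $\delta$-alternative. Compare it with

$$S_c^{(1)}=S\exp\{-\beta(1-\pi(c))\bar H_c\},\qquad S_c^{(2)}=S\exp\{-\beta K+\beta\pi(c)\bar H_c\}.$$

Since $d\bar H_c\le dH_c+dK$ and $dH_c\le C\,d\Lambda$, both are survival surfaces in $\mathcal S$ for large $n$. They satisfy $H_0$ because $K\le\bar H_c$.

At observable ages, passing from the alternative to this null pair changes the two hazard measures by $\beta(1-\pi)g_c\,dA$ and $-\beta\pi g_c\,dA$. Under the alternative, both hazard measures are at least $d\Lambda$, and both curves are at most $S$. The functions $\gamma_n$ in Lemma 9 are therefore uniformly bounded, and

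$$J_n\le h^2\int\big\{\pi(1-\pi)^2+(1-\pi)\pi^2\big\}\int_0^cg_c^2\,dA\;Q(dc)=h^2\kappa J .$$

By Lemmas 8 and 9, the upper limit of the power against this alternative is at most

$$\Phi\Big(\lambda^{-3/2}\delta\sqrt{\kappa/V_*(S,Q^*)}-\zeta_\alpha\Big).$$

Letting $\lambda\uparrow1$ completes the proof. ∎

## Appendix B. Computation

The levels $r_z(s)$ are slopes of a concave majorant on $d+1$ points, so the pool-adjacent-violators algorithm computes them in $O(d)$ operations for each $s$.

The estimator $\tilde\psi$ needs one backward pass through the ages. Speeds change only at a death, a cut point, or a merger of two levels, and there are at most $d-1$ mergers. After sorting, the pass takes $O(nd)$ operations.

For illustration, take two cohorts whose curves are positive and within a factor of two of each other. Then

$$\tilde\psi=\int_0^{s_*}(\hat q_1\hat S_1+\hat q_2\hat S_2)\,dt+\int_{s_*}^{\tau_1}\hat S_1\,dt+\int_{\tau_1}^{\tau}\hat S_2\,dt,$$

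where $s_*$ solves

$$\frac1{\hat q_1}\int_{s_*}^{\tau_1}\hat S_1\,dt=\frac1{\hat q_2}\int_{\tau_1}^{\tau}\hat S_2\,dt,$$

and $s_*=0$ if there is no solution. The earlier entrants supply the late ages alone. The recent entrants then supply the preceding ages until both cohorts have contributed the same area per person. Prevalence weighting is used for the remaining ages.
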